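# Restricted planar N-Median Problems: a Complexity Dichotomy for the $l_1$-Norm and Polygonal Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the rectilinear median problem with $N$ interacting new facilities by the shape of its feasible region. For every rational polygonal region, common to all new facilities, the problem is either solved in polynomial time by one minimum cut or is APX-hard.

A bounded region belongs to the first class if it is closed under coordinatewise medians and a billiard in its convex hull satisfies a parity condition. Otherwise it belongs to the second class. Unbounded regions are classified by their intersections with squares. The bicriterial decision problem is polynomial for convex polygonal regions and NP-hard for all other polygonal regions.

**Keywords:** Location Theory, Forbidden Regions, Multifacility Location, Complexity Dichotomy, Minimum Cuts, Chess Billiards

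## 1 Introduction

Without restrictions, the rectilinear multifacility median problem splits into one problem for each coordinate, and both are solved by minimum cuts [Picard and Ratliff, 1978]. A forbidden region couples the two coordinates. [Nickel, 1993] handles this coupling for two new facilities and a forbidden rectangle, and points to the case of $N$ new facilities. Further work on restricted problems includes [Hamacher and Nickel, 1992] and [Fliege and Nickel, 2000].

Convex feasible polygons lead to linear programs. On the other hand, [Maier and Hamacher, 2019] prove that polyhedral forbidden regions can make the problem APX-hard. This leaves the question of which regions allow an efficient exact algorithm.

Classifications are known for finitely many feasible sites. [Karzanov, 2004] and [Hirai, 2016] treat finite metric spaces in which the existing facilities also occupy feasible sites, and [Dvořák and Kolmogorov, 2021] add distances to pairs of sites. [Thapper and Živný, 2016] prove an algebraic dichotomy for all finite-valued constraint languages on finite domains. These theorems do not cover continuous regions. Over the rationals, polynomial algorithms are known for the feasibility of median-closed semilinear constraints [Bodirsky and Mamino, 2018] and for submodular piecewise linear homogeneous costs [Bodirsky et al., 2019].

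Here we answer the question for all polygonal regions. The answer involves the *chess billiard*, in which a point moves alternately horizontally and vertically between boundary points of a convex set (see [Nogueira and Troubetzkoy, 2020]). As a result, tractability is not a local property of the region. The same small notch is harmless in a tilted rectangle with side ratio $100:100$ and causes APX-hardness if the ratio is $100:101$ (Example 6.1).

To state the problem, call a nonempty set $F\subseteq\mathbb R^2$ *polygonal* if it is a finite union of closed convex rational polyhedra. Points and segments are allowed as pieces. We are given rational existing facilities $Ex_1,\dots,Ex_M$ anywhere in the plane and rational weights $w_{mn},v_{nn'}\ge0$. We look for new facilities $New=(X_1,\dots,X_N)$ with $X_n=(x_n,y_n)$. The restricted $N$-Median problem (RNM) is

$$\min_{New\in F^N} f(New):=\sum_{m,n}w_{mn}\,l_1(Ex_m,X_n)+\sum_{n<n'}v_{nn'}\,l_1(X_n,X_{n'}).$$

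Both $M$ and $N$ are part of the input. By *APX-hard* we mean that, for some $\delta>0$ depending on $F$, approximation within the factor $1+\delta$ is NP-hard. The results transfer to the $l_\infty$-norm through the usual linear isometry.

Section 2 defines the criterion and states the main theorem. Section 3 shows that a convex relaxation is exact under this criterion, and Section 4 derives the algorithm. Section 5 proves hardness for all other regions. Section 6 contains special cases, examples and the bicriterial problem, and Section 7 concludes.

## 2 Basic Concepts

A set is *median-closed* if it contains the coordinatewise median of any three of its points. A segment is *slanted* if it is neither horizontal nor vertical. Quadrants and boxes are always axis-parallel.

Let $F$ be bounded and polygonal, and let $K:=Conv(F)$. If $K$ is a segment, it counts as its own only edge. Let $\Gamma$ be the union of the relative interiors of the slanted edges of $K$.

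- A *lid* is a connected component of $\Gamma\setminus F$. There are finitely many lids, and each is an open segment with both endpoints in $F$.
- A *shot* is a move between two distinct points of $\Gamma$ on a common horizontal or vertical line.
- A *slide* is a move between two points of the same lid.

We call $F$ **even** if every closed walk of shots and slides contains an even number of shots.

A bounded polygonal set is **tame** if it is median-closed and even. An unbounded polygonal set is tame if all nonempty sets $F_r:=F\cap[-r,r]^2$, $r\in\mathbb N$, are tame.

**Theorem 2.1.** *Let $F$ be polygonal.*

a) *If $F$ is tame, (RNM) is solved exactly in polynomial time by one minimum cut computation. This holds even if the tame set $F$ is part of the input.*

b) *If $F$ is not tame, (RNM) is APX-hard for this fixed $F$.*

The proof is completed in Section 5.4. Until then $F$ is bounded.

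After a translation, the smallest box containing $F$ is $[0,a]\times[0,b]$. Moving each existing facility to the nearest point of this box changes $f$ by a constant, so we assume that all of them lie in the box. An *$x$-gap* is a component of the complement in $[0,a]$ of the $x$-projection of $F$. The *$y$-gaps* are defined in the same way.

Let
$$W_{NW}:=\{(s,t): F\cap\{x\le s,\ y\ge t\}=\emptyset\},$$
and define $W_{NE},W_{SW},W_{SE}$ by the other three closed quadrants. These four sets are open.

**Lemma 2.2.** *Let $F$ be median-closed. If a point of the box has no coordinate in a gap and lies in none of the four sets $W$, then it belongs to $F$.*

**Proof.** Let $(x,y)$ be the point. There are points $(x,y')$ and $(x',y)$ in $F$, and after reflections $y'\ge y$ and $x'\ge x$. Together with a point of $F$ in the closed south-west quadrant at $(x,y)$, they have median $(x,y)$. □

For $s\in[0,a]$ put $\varphi(s):=\max\{y:(x,y)\in K,\ x\le s\}$. This function is concave and piecewise linear. It increases strictly on an interval $[0,a^*]$ and equals $b$ on $[a^*,a]$. Its graph over $[0,a^*]$ consists of the *north-west edges* of $K$. Every point $(s,t)$ with $t>\varphi(s)$ lies in $W_{NW}$.

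The *window* of a lid is the open box formed by the product of its two projections.

**Lemma 2.3.** *If a point $(s,t)\in W_{NW}$ of the box satisfies $t\le\varphi(s)$, then it lies in the window of a lid on a north-west edge.*

**Proof.** The vertices $(0,\varphi(0))$ and $(a^*,b)$ belong to $F$, so $0<s<a^*$. The point $(s,\varphi(s))$ is not in $F$. It therefore lies in a lid with endpoints $(s_1,t_1)$ and $(s_2,t_2)$, where $s_1<s<s_2$. We have $t\le\varphi(s)<t_2$. Since $(s_1,t_1)\in F$, we also have $t>t_1$. □

Evenness will be used through the following signs on the two axes.

**Lemma 2.4.** *If $F$ is even, there are Borel functions $\sigma_x:[0,a]\to\{-1,0,1\}$ and $\sigma_y:[0,b]\to\{-1,0,1\}$ with the following properties.*

1. *For $(s,t)\in\Gamma$ we have $\sigma_y(t)=\sigma_x(s)$ on edges of positive slope, and $\sigma_y(t)=-\sigma_x(s)$ on edges of negative slope.*
2. *On each projection of a lid, and on each gap, the corresponding function is a nonzero constant.*

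**Proof.** If $K$ has no interior, suitable constant functions will do. Otherwise let $\Gamma_0$ be the set of points that can be reached by a walk from a lid. By evenness there is a colouring $\kappa:\Gamma_0\to\{\pm1\}$ which changes under every shot and under no slide. A sequence of shots extends to an affine bijection between neighbourhoods in $\Gamma$ of its two ends. Hence $\Gamma_0$ is open in $\Gamma$ and $\kappa$ is locally constant. Put $\kappa:=0$ on $\Gamma\setminus\Gamma_0$.

For $Z=(s,t)\in\Gamma$ let $(d_x,d_y)$ be the counterclockwise direction of its edge. Set
$$\sigma_x(s):=\kappa(Z)\,\mathrm{sign}(d_x),\qquad \sigma_y(t):=\kappa(Z)\,\mathrm{sign}(d_y).$$
Two points of $\Gamma$ with the same abscissa have opposite values of $\kappa$ and opposite signs of $d_x$. So $\sigma_x$ is well defined, and likewise $\sigma_y$. Give both functions the value $1$ wherever they are not yet defined.

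Property 1 is immediate, and so is property 2 for lids. If a point of $\Gamma$ projects into a gap, it lies in a lid whose projection contains the whole gap. If no such point exists, the value on the gap is $1$. □

## 3 An Exact Relaxation

### 3.1 Relaxed locations

A *profile* is a pair $(p,q)$ of measurable functions $p:[0,a]\to[0,1]$ and $q:[0,b]\to[0,1]$. All statements about these functions are understood almost everywhere. We use the norm $\|(p,q)\|:=\int|p|+\int|q|$.

A point $X=(x,y)$ of the box has the profile $\chi(X):=(\mathbf 1[s<x],\mathbf 1[t<y])$, and $\|\chi(X)-\chi(Y)\|=l_1(X,Y)$. So $f$ extends to $N$-tuples $u$ of profiles as the convex function
$$f(u):=\sum_{m,n}w_{mn}\|\chi(Ex_m)-u_n\|+\sum_{n<n'}v_{nn'}\|u_n-u_{n'}\|.$$
The *centre* of $(p,q)$ is the point $(\int p,\int q)$. Passing to centres is nonexpansive and maps $\chi(X)$ to $X$. Hence it does not increase $f$.

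A *relaxed location* is a profile in which $p$ and $q$ are nonincreasing, are constant on each gap, and satisfy within the box

$$\begin{aligned}q(t)&\le p(s)&&\text{on }W_{NW},&\qquad p(s)+q(t)&\le1&&\text{on }W_{NE},\\ q(t)&\ge p(s)&&\text{on }W_{SE},& p(s)+q(t)&\ge1&&\text{on }W_{SW}.\end{aligned}\tag{3.1}$$

A *relaxed solution* is an $N$-tuple of relaxed locations. If a point $X$ lies outside one of the sets $W$, then $\chi(X)$ satisfies the corresponding inequality. In particular, points of $F$ give relaxed locations. The relaxed locations form a convex set, which is compact by Helly's selection theorem.

The reflection $x\mapsto a-x$ replaces $p(s)$ by $1-p(a-s)$ and $\sigma_x(s)$ by $-\sigma_x(a-s)$, and similarly for $y$. These reflections permute the four conditions (3.1) and commute with the two operations introduced below. It will therefore be enough to check the north-west condition.

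Our rounding step may destroy monotonicity, so we need a larger class of profiles. A *weak location* is a profile which is constant on each gap and satisfies the following two conditions, together with their three mirror images.

- **(W1)** $q(\varphi(s))\le p(s)$ for $s\in(0,a^*)$.
- **(W2)** $q(t)\le p(s)$ whenever $(s,t)\in W_{NW}$ lies in the window of a lid on a north-west edge.

Every relaxed location is weak. Indeed, (W2) is part of (3.1). Condition (W1) follows by letting $t$ decrease to $\varphi(s)$, because $q$ has only countably many discontinuities.

### 3.2 Restoring monotonicity

We use isotonic regression (see [Barlow et al., 1972]). Put $P(\xi):=\int_0^\xi p$. Let $\bar P$ be the least concave majorant of $P$, and let $\bar p:=\bar P'$.

For all but countably many $\lambda\in(0,1)$, the function $\bar P(\xi)-\lambda\xi$ has a unique maximizer $\xi_\lambda$. The smaller function $P(\xi)-\lambda\xi$ has the same maximum value, so $\xi_\lambda$ is also its unique maximizer. Thus

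$$\int_s^{\xi_\lambda}(p-\lambda)>0\ \text{ for }s<\xi_\lambda,\qquad \int_{\xi_\lambda}^s(p-\lambda)<0\ \text{ for }s>\xi_\lambda.\tag{3.2}$$

Define $\bar q$ and $\eta_\lambda$ in the same way from $q$. Then

$$(\bar p,\bar q)=\int_0^1\chi(\xi_\lambda,\eta_\lambda)\,d\lambda.\tag{3.3}$$

The following properties are standard.

**Lemma 3.1.**

a) *$\int\bar p=\int p$, and $\bar p=p$ if $p$ is nonincreasing.*

b) *$\int|\bar p_1-\bar p_2|\le\int|p_1-p_2|$.*

c) *$\int s\,\bar p(s)\,ds\le\int s\,p(s)\,ds$, with equality only if $\bar p=p$.*

**Proof.** Part a) holds because $\bar P$ and $P$ agree at $0$ and $a$, and agree everywhere if $P$ is concave. Part c) follows from $\int s\,p(s)\,ds=aP(a)-\int P$.

For b) we use the argument of [Crandall and Tartar, 1980]. By (3.2), increasing $p$ cannot decrease $\xi_\lambda$, so regression preserves order. With $p_3:=\max(p_1,p_2)$ we get
$$\int(\bar p_1-\bar p_2)^+\le\int(\bar p_3-\bar p_2)=\int(p_1-p_2)^+.$$
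Exchange the indices and add. □

The next lemma links the convexity of $K$ with the nonconvex conditions behind the lids.

**Lemma 3.2.** *If $(p,q)$ is a weak location, then for almost all $\lambda$ the point $(\xi_\lambda,\eta_\lambda)$ has no coordinate in a gap and lies in none of the sets $W$. In particular, $(\bar p,\bar q)$ is a relaxed location.*

**Proof.** Fix $\lambda$ such that both maximizers $\xi$ and $\eta$ are unique. On a gap $P$ is affine, so $\xi$ is not in a gap. The same holds for $\eta$. Suppose that $(\xi,\eta)\in W_{NW}$.

**Case I: $\eta\le\varphi(\xi)$.** By Lemma 2.3, condition (W2) applies on a small square $(\xi,\xi+\tau)\times(\eta-\tau,\eta)$. So the mean of $q$ on $(\eta-\tau,\eta)$ is at most the mean of $p$ on $(\xi,\xi+\tau)$. By (3.2) the first mean exceeds $\lambda$ and the second is below $\lambda$. This is a contradiction.

**Case II: $\eta>\varphi(\xi)$.** Choose $\xi'\in(\xi,a^*]$ with $\varphi(\xi')=\eta$. By (3.2) and (W1),
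$$0<\int_{\varphi(\xi)}^{\eta}(q-\lambda)=\int_\xi^{\xi'}\big(q(\varphi(s))-\lambda\big)\varphi'(s)\,ds\le\int_\xi^{\xi'}(p(s)-\lambda)\,\varphi'(s)\,ds.$$
On $(\xi,\xi')$ the derivative $\varphi'$ is a positive nonincreasing step function. It is therefore a nonnegative combination of indicator functions of intervals $(\xi,s)$. By (3.2) the last integral is negative, again a contradiction.

The final assertion follows from (3.3). □

### 3.3 Rounding

Let $F$ be tame. For $\theta\in(0,1)$ and $z\in[0,1]$ define
$$\rho_\theta^{1}(z):=\mathbf 1[z>\theta],\qquad \rho_\theta^{-1}(z):=\mathbf 1[z\ge1-\theta],\qquad\rho_\theta^0(z):=z.$$
Here the superscript is a sign. With the signs of Lemma 2.4, let $R_\theta(p,q)$ be the profile
$$s\mapsto\rho_\theta^{\sigma_x(s)}(p(s)),\qquad t\mapsto\rho_\theta^{\sigma_y(t)}(q(t)).$$

Choose $\theta$ uniformly at random and use the same $\theta$ for all facilities. Each map $\rho^\sigma_\theta$ is nondecreasing, fixes $0$ and $1$, and satisfies $\mathbb E\rho^\sigma_\theta(z)=z$. Hence $\mathbb E|\rho^\sigma_\theta(z)-\rho^\sigma_\theta(z')|=|z-z'|$, and so

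$$\mathbb E\,R_\theta u=u,\qquad \mathbb E\,f(R_\theta u)=f(u).\tag{3.4}$$

By Lemma 2.4, the same nondecreasing map is applied to both sides of (W1), to both sides of (W2), and throughout each gap. Therefore $R_\theta$ maps weak locations to weak locations.

**Theorem 3.3.** *Let $F$ be bounded and tame, and let $u^0$ be a relaxed solution. Then there is a random $New\in F^N$ such that $\mathbb E\,New$ is the tuple of centres of $u^0$ and $\mathbb E f(New)\le f(u^0)$.*

**Proof.** Consider the relaxed solutions $u$ that have the same centres as $u^0$ and satisfy $f(u)\le f(u^0)$. They form a nonempty compact set. Choose one that minimizes
$$\mu(u):=\sum_n\Big(\int s\,p_n(s)\,ds+\int t\,q_n(t)\,dt\Big).$$

Put $u':=\mathbb E\,\overline{R_\theta u}$. By Lemma 3.2 this is a relaxed solution. By (3.4), Lemma 3.1 a), b) and the convexity of $f$, it has the same centres as $u$, and $f(u')\le f(u)$. So
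$$\mu(u)\le\mu(u')=\mathbb E\,\mu(\overline{R_\theta u})\le\mathbb E\,\mu(R_\theta u)=\mu(u).$$
Lemma 3.1 c) now gives $R_\theta u=\overline{R_\theta u}$ for almost all $\theta$. Thus $R_\theta u$ is itself a relaxed solution.

Let $New$ be the tuple of its centres. By (3.4), $New$ has the required expectation and expected cost. It remains to prove feasibility.

Let $(p,q)$ be a component of $R_\theta u$, with centre $(x,y)$. By Lemma 2.4, the functions $p$ and $q$ take only the values $0$ and $1$ on gaps and on projections of lids. We use the following observation.

> (∗) If $x$ lies in an open interval on which $p$ takes only the values $0$ and $1$, then $p(s)=\mathbf 1[s<x]$. The same holds for $y$ and $q$.

Indeed, $p$ is nonincreasing, so $\{0<p<1\}$ is an interval. If it had positive length, it would contain $x=\int p$ in its interior.

By (∗), neither $x$ nor $y$ lies in a gap, since $p$ and $q$ are constant there.

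Suppose that $(x,y)\in W_{NW}$. Lemma 3.2 gives $\eta_\lambda\le\varphi(\xi_\lambda)$ for almost all $\lambda$. By (3.3) and the concavity of $\varphi$ we obtain $y\le\varphi(x)$. So $(x,y)$ lies in a window by Lemma 2.3, and (∗) gives $(p,q)=\chi(x,y)$. But then (3.1) fails at the points $(s,t)$ near $(x,y)$ with $s>x$ and $t<y$.

The other three sets $W$ are excluded by symmetry. Lemma 2.2 yields $(x,y)\in F$. □

## 4 Solving (RNM)

The signs $\sigma_x,\sigma_y$ may change infinitely often, but the algorithm never computes them. It only needs a small grid that contains an optimal solution.

### 4.1 A finite dominating set

Let $F$ be median-closed. Cut the sides of its pieces at all mutual intersections. This gives a polynomial number $k$ of *vertices*, including the pieces that are single points. Every other boundary point of $F$ lies on exactly one *wall*, that is, an open segment of this subdivision contained in $\partial F$.

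Define an infinite bipartite graph $H$ whose nodes are all $x$-values and all $y$-values. Join the $x$-value $s$ to the $y$-value $t$ if $(s,t)$ lies on a slanted wall.

*Every node of $H$ has degree at most two.* Suppose that a vertical line meets three slanted walls, and let $(s,t)$ be close to the middle intersection. Take the points with abscissa $s$ on the upper and lower walls, and the point with ordinate $t$ on the middle wall. Their median is $(s,t)$. So the middle intersection is an interior point of $F$, a contradiction. Horizontal lines are treated in the same way.

A node is *basic* if it is the corresponding coordinate of a vertex or of an existing facility. Each slanted wall gives an affine bijection between its two projections. A cycle of $H$ is *rigid* if the composition of these maps around the cycle has slope different from $1$.

Let $D$ consist of

- all nodes within distance $N$ of a basic node, and
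- all nodes on rigid cycles of length at most $N$.

A *grid solution* is a feasible solution with all coordinates in $D$.

**Lemma 4.1.** *The set $D$ has $O(MN+kN^2)$ elements and can be computed in polynomial time. Every extreme point of the convex hull of the set of optimal solutions is a grid solution.*

**Proof.** By the degree bound, the first part of $D$ has $O((M+k)N)$ elements.

The $O(kN)$ nodes within distance $N$ of a vertex coordinate cut the two axes into open intervals. For all starting nodes in one interval, the non-backtracking walks of length at most $N$ use the same walls. This follows by induction: after $j\le N$ steps the image of the interval contains no vertex coordinate, so the projection of a wall either contains this image or misses it.

For each interval, each of the at most two directions, and each length up to $N$, a rigid cycle is thus found by solving one affine equation. This gives $O(kN^2)$ nodes. All numbers arise from at most $N$ rational affine maps, so they have polynomial encoding length.

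Now let $New$ be optimal. Consider the subgraph of $H$ whose nodes are the coordinates of $New$ and whose edges are the points $X_n$ on slanted walls. It has at most $N$ edges. Suppose that one of its components contains a node outside $D$. Then this component has no basic node, and it is a single node, a path or a cycle that is not rigid.

We can therefore give its nodes nonzero velocities which agree with the slopes of its walls. Move every coordinate of $New$ with the velocity of its node, and keep all other coordinates fixed.

For small times of either sign the solution stays feasible. Facilities at vertices do not move, facilities on walls move along them, and all others are interior points. The objective is affine in time, since equal coordinates move together and no moving coordinate equals that of an existing facility. Hence $New$ is the midpoint of two other optimal solutions. □

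We next make the optimum unique. On $F$, the distances to the four corners of the box are the functions $\pm x\pm y$ plus constants. This gives:

> **(L)** Up to a constant, any rational linear function of $New$ can be added to $f$ by using the corners of the box as existing facilities.

Doing so does not change $D$. Let $\Delta$ be a common denominator of the weights and of the elements of $D$, and put
$$\varepsilon:=\frac1{4\Delta^2\max(a,b,1)},\qquad f_\varepsilon:=f+\sum_n\big(\varepsilon^{2n-1}x_n+\varepsilon^{2n}y_n\big).$$

On grid solutions, the values of $f$ are multiples of $\Delta^{-2}$. The added term lies in $[0,\Delta^{-2})$, and it separates any two grid solutions because their first differing coordinate dominates. By Lemma 4.1, $f_\varepsilon$ has a unique minimizer $New^*$ on $F^N$. It is a grid solution, and it also minimizes $f$.

### 4.2 One minimum cut

We double the variables, as [Hochbaum et al., 1993] do for integer programs with two variables per inequality. Let $x_n,y_n,x_n',y_n'$ range over the values in $D$ that are not in gaps. The *doubled problem* is to minimize $\frac12\big(f_\varepsilon(New)+f_\varepsilon(New')\big)$ subject to

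$$\begin{aligned}(x_n,y_n),\ (x_n',y_n')&\notin W_{NW}\cup W_{SE},\\ (x_n,y_n'),\ (x_n',y_n)&\notin W_{NE}\cup W_{SW}.\end{aligned}\tag{4.1}$$

Introduce Boolean variables for the statements $x_n\ge s$, $y_n\ge t$, $x_n'\le s$ and $y_n'\le t$, where $s$ and $t$ are grid values. Their consistency is expressed by implications.

The constraints (4.1) are implications too. For example, $(x_n,y_n)\notin W_{NW}$ says that $y_n\ge t$ implies $x_n>s$, for all grid points $(s,t)\in W_{NW}$. Similarly, $(x_n,y_n')\notin W_{NE}$ says that $x_n\ge s$ implies $y_n'<t$, for all grid points $(s,t)\in W_{NE}$. Each strict inequality is one of our variables or is identically false. The other six cases have the same form.

As in [Picard and Ratliff, 1978], the objective is an affine function of the Boolean variables plus nonnegative multiples of absolute differences of two of them. Representing implications by arcs of infinite capacity, we obtain a minimum cut problem with $O(N|D|)$ nodes.

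**Algorithm for solving (RNM) with bounded tame $F$**

1. Compute $D$ and $f_\varepsilon$.
2. Find an optimal solution $(New,New')$ of the doubled problem by a minimum cut.
3. **Output:** $\frac12(New+New')$.

**Theorem 4.2.** *For bounded tame $F$, the algorithm returns an optimal solution of (RNM) in polynomial time.*

**Proof.** The pair $(New^*,New^*)$ satisfies (4.1). So the doubled optimum is at most $f_\varepsilon(New^*)$.

For the pair found in Step 2, put $u_n:=\frac12(\chi(X_n)+\chi(X_n'))$. This profile also equals $\frac12(\chi(x_n,y_n')+\chi(x_n',y_n))$. By (4.1), the first expression gives the north-west and south-east inequalities in (3.1), and the second gives the other two. So $u$ is a relaxed solution. By convexity, $f_\varepsilon(u)\le f_\varepsilon(New^*)$.

Theorem 3.3 gives a random feasible solution whose expected cost is at most $f_\varepsilon(New^*)$ and whose expectation is the output. As $New^*$ is the unique minimizer, this random solution equals $New^*$ almost surely. So the output is $New^*$. The time bound follows from Lemma 4.1. □

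**Remark.** The algorithm can be run for any bounded median-closed $F$ without testing evenness. By convexity its output has $f_\varepsilon$-value at most $f_\varepsilon(New^*)$. So a feasible output is optimal, and an infeasible output proves that $F$ is not even.

## 5 Hardness of (RNM)

We reduce from the maximum cut problem, as do [Dahlhaus et al., 1994] and [Karzanov, 2004]. The use of odd cycles of two-element sets follows the finite-domain theory, compare [Thapper and Živný, 2016]. Our task is to extract such a cycle from the geometry of $F$.

### 5.1 Switches

A set $S\subseteq F$ is *selectable* if, for some instance, it is the set of positions of $X_1$ in all optimal solutions. Let $\deg(n)$ be the total weight of the terms that involve $X_n$.

**Lemma 5.1.** *Side constraints $X_n\in S_n$, with $S_n$ from a fixed finite family of selectable sets, can be replaced by additional facilities. The optimal positions of the original facilities are unchanged, and the optimal value changes by a computable constant. A total weight $\omega$ becomes $O(\omega+N)$.*

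**Proof.** Let $g$ be the objective of an instance that selects $S$, with minimum $g^*$. Cover its feasible set by finitely many polytopes on which $g$ is affine. Write a point of one polytope as a convex combination of its vertices, and let $\tau$ be the total coefficient of the nonoptimal vertices.

Then $g-g^*$ is at least a positive constant times $\tau$, while the distance to the optimal set is at most a constant times $\tau$. Hence $g-g^*\ge\gamma\,\mathrm{dist}(X_1,S)$ for some rational $\gamma>0$.

Attach to $X_n$ its own copy of the instance selecting $S_n$, with all weights multiplied by $(1+\deg(n))/\gamma$. Moving $X_n$ to a nearest point of $S_n$ raises the original objective by at most $\deg(n)\,\mathrm{dist}(X_n,S_n)$. Reoptimizing the copy saves at least $(1+\deg(n))\,\mathrm{dist}(X_n,S_n)$. □

So we may use such side constraints, and by (L) also linear terms, to select further sets. We will use three rules.

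- $F$ is selectable.
- The minimizers of a rational linear function on a selectable set form a selectable set.
- A nonempty intersection of a selectable set with a rational box is selectable.

The last rule holds because $l_1(P,\cdot)+l_1(Q,\cdot)$ is minimal exactly on the closed box $Box(P,Q)$ spanned by $P$ and $Q$.

An ordered pair $e=PQ$ of distinct points is a *switch* if $\{P,Q\}$ is selectable. We write $-e:=QP$. By the rules above, the endpoints of a lid form a switch. For any two pairs put
$$\langle PQ,P'Q'\rangle:=\tfrac12\big(l_1(P,Q')+l_1(Q,P')-l_1(P,P')-l_1(Q,Q')\big).$$
This is the sum over both axes of the signed overlap of the projections of the two segments. An overlap counts positively if the directions agree and negatively otherwise.

**Lemma 5.2.** *Let $PQ$ be a switch. Let $S$ be a selectable subset of a line, with extreme points $P'\ne Q'$. Suppose that $l_1(P,\cdot)$ and $l_1(Q,\cdot)$ are affine on the segment $P'Q'$ and that $\langle PQ,P'Q'\rangle\neq0$. Then $P'Q'$ is a switch.*

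**Proof.** The function $g:=\frac12(l_1(P,\cdot)-l_1(Q,\cdot))$ is affine on the segment, and $g(Q')-g(P')=\langle PQ,P'Q'\rangle\ne0$. For $X\in\{P,Q\}$ and $Z\in S$ use the cost
$$l_1(X,Z)-\tfrac12\big(l_1(P,Z)+l_1(Q,Z)\big),$$
whose second term is affine on $S$. The cost equals $g(Z)$ for $X=P$ and $-g(Z)$ for $X=Q$. The minimizers in the two cases are unique and are the two ends of $S$. Add a linear function of $X$ that makes the two minimum values equal. The optimal positions of $Z$ are then exactly $P'$ and $Q'$. □

A *reversing chain* is a sequence of switches $e_0,\dots,e_\ell$ with $e_\ell=-e_0$ and $\langle e_{i-1},e_i\rangle>0$ for all $i$.

**Lemma 5.3.** *If $F$ has a reversing chain, then (RNM) is APX-hard.*

**Proof.** A facility confined to a switch $PQ$ has *state* $0$ at $P$ and state $1$ at $Q$. The state is an affine function of the position.

Two facilities on switches $e,e'$ with states $\alpha,\alpha'$ have distance $\langle e,e'\rangle|\alpha-\alpha'|$ plus an affine function of the states. This is seen by comparing the coefficients of $\alpha\alpha'$. So if $\langle e,e'\rangle>0$, we can express the cost $|\alpha-\alpha'|$ up to a constant.

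Let $G=(V,E)$ be a graph without isolated nodes. For each node $i$ take a facility on $e_0$, with state $\alpha_i$. Read as a facility on $e_\ell$, it has state $1-\alpha_i$.

For each edge $ij$, join the facilities of $i$ and $j$ by a path of new facilities on $e_1,\dots,e_{\ell-1}$, with the above cost on each link. The minimum cost of this path is $|\alpha_i-(1-\alpha_j)|$. This is $1$ if $\alpha_i=\alpha_j$ and $0$ otherwise.

By Lemma 5.1 we obtain an instance with optimal value $z-\mathrm{maxcut}(G)$, where $z$ is computable. Its total weight is $O(|E|)$, and its existing facilities come from a fixed finite set. So its optimal value is $O(|E|)$.

A $(1+\delta)$-approximation therefore determines $\mathrm{maxcut}(G)$ up to an error $O(\delta|E|)$, and $\mathrm{maxcut}(G)\ge|E|/2$. But approximating the maximum cut value within a factor below $17/16$ is NP-hard [Håstad, 2001]. □

### 5.2 Regions that are not median-closed

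**Theorem 5.4.** *If $F$ is not median-closed, it has a reversing chain.*

**Proof.** Rational points are dense in the closed set $F$. So there are three rational points $A,B,C\in F$ whose median $O$ is not in $F$. Take $O$ as the origin.

After renaming and reflections, $A$ lies on the positive $x$-axis, $B$ on the positive $y$-axis, and $C$ in the closed south-west quadrant. Replace each of them by a rational point of $F$ that is $l_1$-nearest to $O$ in the same half-axis or quadrant. Then $F\cap Box(C,O)=\{C\}$.

**Case I: $C$ lies on an axis.** By symmetry let it be the $x$-axis. Then $F\cap Box(C,A)=\{C,A\}$, so $CA$ is a switch.

The point $B$ is the unique leftmost point of $F\cap Box(A,B)$, and $A$ is lower than $B$. So the lower boundary of the convex hull of this set starts with an edge $BQ$ of negative slope. The points of $F$ on this edge form a selectable set. The distances from $C$ and $A$ are affine on $Box(A,B)$, and $\langle CA,BQ\rangle>0$. By Lemma 5.2, $BQ$ is a switch.

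In the same way, $F\cap Box(C,B)$ gives a switch $PB$ of positive slope with $\langle CA,PB\rangle>0$. The pairs $PB$ and $QB$ overlap only on the $y$-axis, where both point upwards. Hence
$$CA,\quad PB,\quad QB,\quad AC$$
is a reversing chain.

**Case II: both coordinates of $C$ are negative.** We first arrange that $CA$ and $CB$ are switches.

All points of $F\cap Box(C,A)$ other than $C$ have positive abscissa, so they form a compact set. Choose $A'$ in this set such that the slope of $CA'$ is maximal and, subject to this, $A'$ is nearest to $C$. Then $CA'$ is a switch: select the points on this supporting line and intersect with $Box(C,A')$. Its slope is positive.

Exchanging the roles of the axes gives a switch $CB'$ in $Box(C,B)$. Let $O'$ have the abscissa of $B'$ and the ordinate of $A'$. It lies in $Box(C,O)$, strictly north-east of $C$, so $O'\notin F$. Moreover $A'$ lies to the right of $O'$, and $B'$ lies above $O'$. Rename $A',B',O'$ as $A,B,O$.

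Let $P$ be the lowest point of $F$ on the segment $OB$. Since $P\ne O$, it is higher than $A$. So the lower boundary of $Conv(F\cap Box(A,B))$ starts with an edge $PQ$ of negative slope. As in Case I, $\langle CA,PQ\rangle>0$, and $PQ$ is a switch by Lemma 5.2.

The pairs $PQ$ and $BC$ overlap only on the $y$-axis, where both point downwards. Finally, $\langle BC,AC\rangle=l_1(C,O)>0$. Hence
$$CA,\quad PQ,\quad BC,\quad AC$$
is a reversing chain. □

### 5.3 Regions that are not even

**Theorem 5.5.** *If $F$ is not even, it has a reversing chain.*

**Proof.** Take a closed walk with an odd number of shots. Since a shot exists, $K$ has interior points.

Each point of $\Gamma$ has at most one horizontal and one vertical shot. So the cycles of the graph of shots alternate between the two kinds, and this graph is bipartite. Our walk must therefore contain a slide. Its slides divide it into *runs* $Z_0,\dots,Z_j$ of shots which start and end in lids.

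Moving $Z_0$ slightly within its lid moves the whole run, and each $Z_i$ is a nonconstant affine function of $Z_0$. We may thus assume that the $Z_i$ are rational and share no coordinate with an endpoint of a lid.

Let $Z_0$ sweep a very short rational segment, and let $S_i$ be the segment swept by $Z_i$. Each $S_i$ lies either in a lid or in $F$. In the first case let $e_i$ be the pair of endpoints of that lid. In the second case let $e_i$ be the pair of endpoints of $S_i$. Orient all pairs counterclockwise along $\partial K$.

If two different edges of $K$ have overlapping projections on an axis, they are traversed in opposite directions along that axis. Therefore
$$\langle e_{i-1},e_i\rangle<0\quad\text{for every shot}.\tag{5.1}$$

We show by induction that every $e_i$ is a switch. This is known for lids, and so for $e_0$. If $S_i\subseteq F$, then $S_i$ is selectable. The distances from the two points of $e_{i-1}$ are affine on $S_i$, for the following reasons.

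- If $e_{i-1}$ comes from a lid, this follows from the choice of $Z_i$ and the shortness of $S_i$.
- Otherwise $S_{i-1}$ and $S_i$ have equal projections on one axis and disjoint projections on the other.

So Lemma 5.2 applies.

A slide does not change the lid. The runs therefore join to a closed sequence of switches of odd length that satisfies (5.1). Reversing every second switch gives a reversing chain. □

### 5.4 Proof of Theorem 2.1

For bounded $F$, part a) is Theorem 4.2. Part b) follows from Lemma 5.3 and Theorems 5.4 and 5.5. Now let $F$ be unbounded.

**ad a)** Once a piece of $F$ is fixed for each facility, (RNM) is a linear program that is bounded below. So some optimal solution has polynomial encoding length. We can thus compute an $r$ of polynomial encoding length such that $F_r^N$ contains an optimal solution. Apply Theorem 4.2 to $F_r$.

**ad b)** Let $F_r$ be nonempty and not tame, and put $T:=[-r,r]^2$. There is an integer $c$ with
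$$\mathrm{dist}(X,F_r)\le c\,\mathrm{dist}(X,T)\quad\text{for all }X\in F.$$
For a piece of $F$ that meets $T$, this is the error bound for linear inequalities of [Hoffman, 1952]. Any other piece has positive distance from $T$, and there we use $\mathrm{dist}(X,F_r)\le\mathrm{dist}(X,T)+4r$.

Take the instances of Lemma 5.3 for $F_r$. Connect each $X_n$ to two opposite corners of $T$ with weight $c(1+\deg(n))$. The two distances add up to $4r+2\,\mathrm{dist}(X_n,T)$. As in Lemma 5.1, this forces all optimal solutions into $F_r^N$. The optimal value increases by a computable constant of order $O(|E|)$, so the argument of Lemma 5.3 applies to $F$. □

## 6 Special Regions and the Bicriterial Problem

### 6.1 Convex forbidden regions

**Corollary 6.1.** *Let $F=\mathbb R^2\setminus int(\mathcal R)$, where $\mathcal R\ne\mathbb R^2$ is a convex rational polyhedron with interior points. If $\mathcal R$ contains a quadrant or an axis-parallel line, (RNM) is polynomial. Otherwise it is APX-hard.*

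**Proof.** If $\mathcal R$ contains an axis-parallel line, each $F_r$ is a product of two sets. So it is median-closed, and its hull has no slanted edge.

If $\mathcal R$ contains a quadrant, say a north-west one, then $F$ is closed under moving right or down. The median of three points lies weakly south-east of one of them, so $F$ is median-closed. All slanted edges of $Conv(F_r)$ are north-west edges, so there are no shots.

In the remaining case take a point of $int(\mathcal R)$. Both axis-parallel lines through it meet $F$, and so do all four quadrants at it. By the proof of Lemma 2.2 it is a median of three points of $F$. So $F_r$ is not median-closed for large $r$. □

The last argument also shows that (RNM) is APX-hard for every polygonal $F$ whose complement has a bounded component.

### 6.2 Testing evenness

**Example 6.1.** For positive integers $m,n$ let $K$ be the tilted rectangle with vertices
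$$(0,m),\quad(m,0),\quad(m+n,n),\quad(n,m+n),$$
and let $g:=\gcd(m,n)$. *A polygonal set $F$ with convex hull $K$ is even if and only if it contains $\partial K\cap g\mathbb Z^2$.*

To see this, scale so that $g=1$. Parametrize $\partial K$ by $\tau\in\mathbb R/2(m+n)\mathbb Z$, with the lattice points at the integers, $(0,m)$ at $0$, and $(m,0)$ at $m$. The shots are $\tau\mapsto-\tau$ and $\tau\mapsto2m-\tau$.

Suppose that no lid contains an integer. A walk through a lid then visits no integer. The parity of $\lfloor\tau\rfloor$ changes with each of its shots and with none of its slides. So $F$ is even.

Suppose that a lid contains the integer $\tau_0$. The composition of the two shots is the translation by $2m$, which generates all even translations. So $\tau\mapsto2\tau_0-\tau$ is a product of an odd number of shots. It returns nonintegers close to $\tau_0$ to the same lid. So $F$ is not even.

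Now let $m=100$ and $F:=K\setminus\{x<3,\ y>101\}$. This set is median-closed, because convex planar sets and complements of open quadrants are. Its only lid runs from $(1,101)$ to $(3,103)$. Hence (RNM) is polynomial for $n=100$ and APX-hard for $n=101$.

**Theorem 6.2.** *Let $F$ be bounded and polygonal.*

a) *Suppose that $F\cap\Gamma$ is finite, as it is for finite sets and finite unions of boxes. Join two distinct lids if their projections intersect on some axis. Then $F$ is even if and only if this graph is bipartite.*

b) *If $K$ has no axis-parallel edge, evenness is decidable.*

**Proof.** **ad a)** As in Theorem 5.5, every run can be moved slightly so that all its points lie in lids.

**ad b)** We may assume that $K$ has interior points and that there is a lid $\Lambda$, since otherwise $F$ is even. The horizontal and vertical shots extend to rational piecewise linear involutions $h,v$ of $\partial K$, which reverse orientation.

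A word in $h,v$ maps some point of one lid into another lid, or into the same one, exactly if a run of this form joins them. The reason is that lids are open and only finitely many starting points lead through a vertex.

Run two searches in parallel. The first enumerates words and looks for an odd closed walk. The second looks for an $i\ge1$ such that $\psi:=(hv)^i$ has a fixed point.

If the second search never ends, $hv$ is a piecewise linear circle homeomorphism without periodic points. By Denjoy's theorem for such maps [Herman, 1979, Chapter VI], all its orbits are dense. So some image $(hv)^j(\Lambda)$ meets $h(\Lambda)$, and the first search ends.

If the second search ends, every word equals $\psi^j\omega$, with $j\in\mathbb Z$ and $\omega$ a word of the same parity from a finite list. It remains to decide, for two rational open arcs $I$ and $J$, whether some $\psi^j(I)$ meets $J$.

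The fixed set of $\psi$ is a computable finite union of points and arcs, and on it the question is trivial. On a complementary arc we may assume $\psi(\tau)>\tau$. For subarcs $(i_1,i_2)$ and $(j_1,j_2)$ we need a $j$ with
$$\psi^j(i_2)>j_1\quad\text{and}\quad\psi^j(i_1)<j_2.$$
If one of the four endpoints is fixed, such a $j$ exists. Otherwise compute the least $j$ that satisfies the first inequality and test the second.

We now know which parities of runs occur between any two lids. Evenness can then be read off a finite graph. □

**Example 6.2.** The set $F=\{(0,0),(1,1),(2,1),(1,2)\}$ is median-closed. Its three lids form a triangle in the graph of Theorem 6.2 a), so (RNM) is APX-hard. The distances within $F$ form a tree metric. So the problem becomes polynomial if the existing facilities must lie in $F$ as well [Picard and Ratliff, 1978].

### 6.3 Two criteria

**Theorem 6.3.** *Let $F$ be a fixed polygonal set. Given two objectives $f^1,f^2$ of the form $f$ and bounds $z_1,z_2$, we ask for $New\in F^N$ with $f^1(New)\le z_1$ and $f^2(New)\le z_2$. This problem is polynomial if $F$ is convex and NP-hard otherwise.*

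**Proof.** The convex case is a linear program.

A bounded nonconvex $F$ has a switch. If $F$ is not median-closed, this follows from Theorem 5.4. If it is median-closed, then $\partial K\not\subseteq F$, since each point of $K$ is a median of boundary points. So an edge of $K$ contains an open segment outside $F$ with endpoints in $F$, and these endpoints form a switch. For unbounded $F$, take a switch of a nonconvex $F_r$ and add the penalty of Section 5.4.

Let an instance with optimal value $z$ select $\{P,Q\}$. Given positive integers $c_1,\dots,c_\ell$, include $\ell$ independent copies of this instance in both objectives. Let $X_j$ be the distinguished facility of copy $j$. Add $\sum c_jl_1(X_j,P)$ to $f^1$ and $\sum c_jl_1(X_j,Q)$ to $f^2$. Put
$$z_1=z_2:=\ell z+\tfrac12\,l_1(P,Q)\sum_j c_j.$$

We always have $f^1+f^2\ge z_1+z_2$, and equality forces $X_j\in\{P,Q\}$ for all $j$. So both bounds can be met exactly if the $c_j$ can be split into two parts of equal sum. This is the NP-complete partition problem. □

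## 7 Conclusions

For the $l_1$-norm and a common polygonal feasible region, (RNM) is either solved by one minimum cut or is APX-hard. There are only two causes of hardness: a forbidden median of three feasible points, and an odd closed billiard walk. Unless P = NP, the algorithm of Section 4, with the reduction to a square in Section 5.4, covers every such region that admits a polynomial exact method.

We have not shown that tameness can be decided for every region. Theorem 6.2 leaves out unbounded regions and some regions whose hull has both slanted and axis-parallel edges. The best approximation factors for the hard regions are not determined here. Different regions for different facilities and higher dimensions would also need further ideas, because the degree bound behind Lemma 4.1 can fail there.

## References

[Barlow et al., 1972] Barlow, R. E., Bartholomew, D. J., Bremner, J. M., and Brunk, H. D. (1972). *Statistical Inference under Order Restrictions.* Wiley.

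[Bodirsky and Mamino, 2018] Bodirsky, M. and Mamino, M. (2018). A polynomial-time algorithm for median-closed semilinear constraints. arXiv:1808.10068.

[Bodirsky et al., 2019] Bodirsky, M., Mamino, M., and Viola, C. (2019). Piecewise linear valued CSPs solvable by linear programming relaxation. arXiv:1912.09298.

[Crandall and Tartar, 1980] Crandall, M. G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 78:385–390.

[Dahlhaus et al., 1994] Dahlhaus, E., Johnson, D. S., Papadimitriou, C. H., Seymour, P. D., and Yannakakis, M. (1994). The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23:864–894.

[Dvořák and Kolmogorov, 2021] Dvořák, M. and Kolmogorov, V. (2021). Generalized minimum 0-extension problem and discrete convexity. arXiv:2109.10203.

[Fliege and Nickel, 2000] Fliege, J. and Nickel, S. (2000). An interior point method for multifacility location problems with forbidden regions. *Studies in Locational Analysis*, 14:23–46.

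[Hamacher and Nickel, 1992] Hamacher, H. W. and Nickel, S. (1992). Restricted planar location problems and applications. Preprint 227, Universität Kaiserslautern.

[Håstad, 2001] Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48:798–859.

[Herman, 1979] Herman, M. R. (1979). Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations. *Publications Mathématiques de l'IHÉS*, 49:5–233.

[Hirai, 2016] Hirai, H. (2016). Discrete convexity and polynomial solvability in minimum 0-extension problems. *Mathematical Programming*, 155:1–55.

[Hochbaum et al., 1993] Hochbaum, D. S., Megiddo, N., Naor, J., and Tamir, A. (1993). Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming*, 62:69–83.

[Hoffman, 1952] Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265.

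[Karzanov, 2004] Karzanov, A. V. (2004). Hard cases of the multifacility location problem. *Discrete Applied Mathematics*, 143:368–373.

[Maier and Hamacher, 2019] Maier, A. and Hamacher, H. W. (2019). Complexity results on planar multifacility location problems with forbidden regions. *Mathematical Methods of Operations Research*, 89:433–484.

[Nickel, 1993] Nickel, S. (1993). Bicriterial and restricted planar 2-median problems. Preprint 242, Universität Kaiserslautern.

[Nogueira and Troubetzkoy, 2020] Nogueira, A. and Troubetzkoy, S. (2020). Chess billiards. arXiv:2007.14773.

[Picard and Ratliff, 1978] Picard, J.-C. and Ratliff, H. D. (1978). A cut approach to the rectilinear distance facility location problem. *Operations Research*, 26:422–433.

[Thapper and Živný, 2016] Thapper, J. and Živný, S. (2016). The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4).
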